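\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\mcR}{\mathcal{R}}
\newcommand{\xb}{\boldsymbol{x}}
\newcommand{\yb}{\boldsymbol{y}}
\newcommand{\xst}{x^{\star}}
\newcommand{\fst}{f_{\star}}
\newcommand{\phit}{\tilde{\phi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Wait, Skip, Jump: A short proof of the convergence rates of regret-optimal algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Casgrain and Kratsios (2021) study optimization algorithms which minimize their own regret, and their main result is a hierarchy of convergence rates on convex objectives. We give a short, self-contained proof of this hierarchy. The argument compares the optimal algorithm with three competitors: one waits for a step, one skips a step, and one jumps to a minimizer. It uses no descent lemma, no duality theory for the value function and no finite-horizon approximation. The objective need not be differentiable or strictly convex, the $O(t^{-2})$ rate improves to $o(t^{-2})$, and the exponential rate is obtained with its sharp ratio. One constant and one hypothesis in the printed statements need correcting, and we give counterexamples for both.
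\end{abstract}

\section{Introduction}\label{sec:intro}

Let $f:\X\to\R\cup\{\infty\}$ be an objective on $\X=\R^d$, and let $\phi:\X\to[0,\infty)$ assign a cost to each step taken while minimizing it.

\begin{assumption}\label{ass:basic}
Both functions are lower semi-continuous. The objective attains a finite minimum $\fst$ at a point $\xst$. Moreover, $\phi(0)=0$, and $\phi(v)\to\infty$ as $\|v\|\to\infty$.
\end{assumption}

Following \citet{ck}, an \emph{algorithm} is a sequence $\xb=(x_t)_{t\ge0}$ in $\X$, with steps $\Delta x_t=x_{t+1}-x_t$. Its \emph{regret} and the associated \emph{value function} are
\[
\mcR(\xb)=\sum_{t=1}^\infty\bigl[f(x_t)-\fst+\phi(\Delta x_{t-1})\bigr],
\qquad
J(z)=\inf\{\mcR(\xb):x_0=z\}.
\]
They write $\mcR_\infty$ and $J^\infty$ for these. An algorithm is \emph{regret-optimal} if $\mcR(\xb)=J(x_0)$.

The main result of their paper consists of the three theorems of its Section~4.1, collected in its Table~1. For a regret-optimal $\xb$, put
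\[
a_t=f(x_t)-\fst+\phi(\Delta x_t),\qquad D=\phi(x_0-\xst),\qquad \phit(v)=\phi(-v).
\]
Let $f$ be differentiable and strictly convex. For a Legendre convex $\phi$, the first claim is
\begin{equation}
\phit^*(\nabla J(x_t))\le J(x_0)/t. \tag{R1}\label{R1}
\end{equation}
For a quadratic $\phi$ and a $\lambda$-relatively-smooth $J$, the claims are
\begin{align}
J(x_t)&\le \lambda D/t, \tag{R2}\label{R2}\\
a_t&\le 2\lambda D/t^2\quad\text{for all large }t. \tag{R3}\label{R3}
\end{align}
If $J$ is also $\mu$-relatively-convex and $q=1-\frac{2\mu}{1+\mu}$, they are\footnote{The printed form of \eqref{R5} has an undefined $\gamma$ in place of $\mu$. Its proof takes this constant from \eqref{R4}.}
\begin{align}
J(x_t)&\le \lambda Dq^t, \tag{R4}\label{R4}\\
a_t&\le \lambda Dq^{t+1}\quad\text{for all large }t. \tag{R5}\label{R5}
\end{align}

\subsection*{Summary of Main Contributions}

We prove \eqref{R1}, \eqref{R3}, \eqref{R4} and \eqref{R5} with the stated constants, under weaker hypotheses. Section~\ref{sec:existence} establishes existence by a diagonal argument. Section~\ref{sec:dynamics} states a comparison inequality and deduces the optimal dynamics from it, including their representation as dual-preconditioned gradient descent on $J$. Section~\ref{sec:convex} derives the rates, which are listed in Table~\ref{tab:rates}. No result of \citet{ck} is used.

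We depart from the printed statements in two places, where Proposition~\ref{prop:examples} shows that they are false. First, \eqref{R2} can fail when $\lambda<1$. The original proof arrives at the bound $D/t$. We prove the stronger bound $\lambda D/(1+\lambda t)$ for all $t$, and \eqref{R2} itself for all large $t$. Second, the printed hypothesis for \eqref{R2}--\eqref{R5} is that $\phi$ be Legendre convex, although the original proofs and table take $\phi$ quadratic. All four claims fail for general Legendre convex $\phi$.

\subsection{Related Work}

The only proof of the hierarchy that we know is the original one. It obtains existence by $\Gamma$-convergence and differentiability of $J$ by a limit over finite horizons. It then proves a Bregman recursion for $J^*$, shows that $J$ is Legendre convex, and invokes the duality between smoothness and strong convexity. The rates follow from a primal descent lemma, the dual descent lemma of \citet{maddison}, a monotonicity lemma and a reverse Stolz--Ces\`aro argument. The monotonicity lemma shows that $f(x_t)-\phi^*(\nabla J(x_t))$ is non-increasing for quadratic $\phi$, which anticipates one half of our inequality~\eqref{eq:interlace}. The passage from $J(x_t)$ to $a_t$ by monotonicity is also theirs, as is the function $\Psi$ of Lemma~\ref{lem:constants}.

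Our tools are classical. Lemma~\ref{lem:comparison} is the usual optimality condition for the sum of a convex and a differentiable function \citep[Chapter~II]{et}. The algorithm can be viewed as a proximal point method for $f+J$, and the telescoping estimate~\eqref{eq:jump} is standard for such methods \citep{guler}. Differentiating a value function by trapping it between two tangent functions goes back to \citet{bs}. Lemma~\ref{lem:constants} completes a square as in linear-quadratic control. What we add is the choice of competitors, which lets these tools replace the whole chain above.

For $\phi=\frac12\|\cdot\|^2$, optimal algorithms solve $x_{t+1}-2x_t+x_{t-1}\in\partial f(x_t)$. Such inclusions were studied by \citet{morosanu} and \citet{mm}. We recall that \citet{khatibzadeh} estimates function values along their solutions. We could not consult that paper, and we claim no priority for the $o(t^{-2})$ rate. In continuous time, kinetic and potential energy are equal along the analogous trajectories \citep[Lemma~2.7]{bcd}. Inequality~\eqref{eq:interlace} is a discrete form of this identity.

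\subsection{Notation, Definitions and Conventions}

The conjugate of $\phi$ is $\phi^*(p)=\sup_v\{\ip{p}{v}-\phi(v)\}$, so that $\phit^*(p)=\phi^*(-p)$. We call $\phi$ \emph{Legendre convex} if it is strictly convex and differentiable with $\|\nabla\phi(v)\|\to\infty$ as $\|v\|\to\infty$. We call it \emph{quadratic} if $\phi(v)=\frac12\ip{v}{Cv}$ for a symmetric positive-definite matrix $C$. For $\lambda,\mu>0$, a function $g$ is \emph{$\lambda$-relatively-smooth} if $\lambda\phi-g$ is convex, and \emph{$\mu$-relatively-convex} if $g-\mu\phi$ is convex.

We write $\xb_{\to t}=(x_t,x_{t+1},\dots)$ for the tails of an algorithm. From now on, $\xb$ denotes a regret-optimal algorithm, $v_t=\Delta x_t$ denotes its steps, and $\yb$ denotes an arbitrary algorithm. Each numbered assumption stays in force once stated. The proofs are in the appendix.

\section{Existence and Time-Consistency}\label{sec:existence}

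We separate the cost of the first step from the cost of everything after it. Define
\[
S(\yb)=\sum_{u=0}^\infty\bigl[f(y_u)-\fst+\phi(\Delta y_u)\bigr],
\qquad
S_t=S(\xb_{\to t})=\sum_{u\ge t}a_u .
\]
The algorithm $(z,y_0,y_1,\dots)$ has regret $\phi(y_0-z)+S(\yb)$. Hence
\begin{equation}\label{eq:J}
J(z)=\inf_{\yb}\bigl\{\phi(y_0-z)+S(\yb)\bigr\},
\qquad
0\le J(z)\le\phi(\xst-z),
\end{equation}
where the upper bound comes from the constant sequence $\yb\equiv\xst$.

\begin{lemma}\label{lem:existence}
There is a regret-optimal algorithm from every initial point. It is unique if $f$ is convex and $\phi$ is strictly convex. Every tail of a regret-optimal algorithm is regret-optimal, so that
\begin{equation}\label{eq:tail}
J(x_t)=\phi(v_t)+S_{t+1}<\infty\qquad(t\ge0).
\end{equation}
In particular, $J(x_t)$ is non-increasing.
\end{lemma}

This already gives the non-convex row of the original table.

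\begin{corollary}\label{cor:nonconvex}
We have $a_t=o(1)$. If $(a_t)$ is monotone, then $a_t=o(1/t)$.
\end{corollary}

\section{Optimal Dynamics}\label{sec:dynamics}

\begin{assumption}\label{ass:convex}
The objective $f$ is convex, and $\phi$ is strictly convex and differentiable.
\end{assumption}

Let $p_t=\nabla\phi(v_t)$. The supremum defining $\phi^*(p_t)$ is attained at $v_t$, so $\phi^*(p_t)=\ip{p_t}{v_t}-\phi(v_t)$. The next lemma compares the optimal continuation after $x_t$ with any other.

\begin{lemma}[Comparison]\label{lem:comparison}
For every $t\ge0$ and every algorithm $\yb$,
\begin{equation}\label{eq:comparison}
S_{t+1}\le S(\yb)+\ip{p_t}{y_0-x_{t+1}}.
\end{equation}
\end{lemma}

Three continuations will be tested. From $x_t$ we may \emph{wait} by taking $\yb=\xb_{\to t}$, \emph{skip} by taking $\yb=\xb_{\to t+2}$, or \emph{jump} by taking $\yb\equiv\xst$. The first two give part (i) of the next theorem, and the third is used for Theorem~\ref{thm:quadratic}.

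\begin{theorem}\label{thm:dynamics}
The following hold for all $t\ge0$.
\begin{enumerate}[(i)]
\item The objective values and the dual costs interlace:
\begin{equation}\label{eq:interlace}
f(x_{t+1})-\fst\;\le\;\phi^*(p_t)\;\le\;f(x_t)-\fst .
\end{equation}
In particular, $f(x_t)$ and $\phi^*(p_t)$ are both non-increasing.
\item The value function is differentiable, and $\nabla J(x_t)=-p_t$.
\item If $f$ is differentiable, then $\nabla J(x_t)=\sum_{u>t}\nabla f(x_u)$.
\end{enumerate}
\end{theorem}

For Legendre convex $\phi$, the map $\nabla\phit^*$ inverts $\nabla\phit$, and (ii) becomes the dual-preconditioned gradient step $x_{t+1}=x_t-\nabla\phit^*(\nabla J(x_t))$. Part (iii) is not needed for the rates. It expresses the left side of \eqref{R1} through the gradients of $f$.

\section{Convex Optimization}\label{sec:convex}

Relative smoothness will enter only through the growth bound
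\begin{equation}\label{eq:growth}
J(z)\le\lambda\,\phi(z-\xst)\qquad\text{for all }z\in\X .
\end{equation}
The next lemma supplies this bound, and converts constants for $f$ into constants for $J$. For $m>0$, let $\Psi(m)=\frac12(\sqrt{m^2+4m}-m)\in(0,1)$.

\begin{lemma}\label{lem:constants}
Let $\phi$ be quadratic.
\begin{enumerate}[(i)]
\item The bound \eqref{eq:growth} holds for $\lambda=1$, and also whenever $J$ is $\lambda$-relatively-smooth.
\item If $f$ is differentiable and $m$-relatively-smooth, then \eqref{eq:growth} holds for $\lambda=\Psi(m)$.
\item If $f$ is $m$-relatively-convex, then $J$ is $\Psi(m)$-relatively-convex.
\end{enumerate}
\end{lemma}

\subsection{Convergence on Convex Objectives}

\begin{table}[ht]
\centering
\begin{tabular}{@{}lllll@{}}
\toprule
$f$ & $\phi$ & Potential & Rate & Reference\\
\midrule
non-convex & coercive & $a_t$ & $o(1)$ & Cor.~\ref{cor:nonconvex}\\
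convex & Assumption~\ref{ass:convex} & $\phit^*(\nabla J(x_t))$ & $O(1/t)$ & Thm.~\ref{thm:general}\\
convex & quadratic & $a_t$ & $o(1/t^2)$ & Thm.~\ref{thm:quadratic}\\
$m$-relatively-convex & quadratic & $a_t$ & $O((1-\Psi(m))^{2t})$ & Thm.~\ref{thm:linear}\\
\bottomrule
\end{tabular}
\caption{The rates proved in this paper.}
\label{tab:rates}
\end{table}

The first theorem contains \eqref{R1}.

\begin{theorem}\label{thm:general}
For all $t\ge1$, we have $\phit^*(\nabla J(x_t))\le f(x_t)-\fst\le J(x_0)/t$.
\end{theorem}

\begin{theorem}\label{thm:quadratic}
Let $\phi$ be quadratic and let $\lambda>0$ satisfy \eqref{eq:growth}. For all $t\ge1$,
\[
J(x_t)\le\frac{\lambda D}{1+\lambda t}
\qquad\text{and}\qquad
a_t\le\frac{2D}{t(t+1)} .
\]
Moreover, $J(x_t)=o(1/t)$ and $a_t=o(1/t^2)$.
\end{theorem}

If $D>0$, the last two estimates give \eqref{R2} and \eqref{R3} for all large $t$, whatever the value of $\lambda$. If $D=0$, both sides of these claims vanish. For $\lambda\ge1$, both claims hold at every $t\ge1$.

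\begin{theorem}\label{thm:linear}
In the setting of Theorem~\ref{thm:quadratic}, let $J$ be $\mu$-relatively-convex. Then $\mu\le1$, and for all $t\ge0$ (with $0^0=1$),
\[
\phi(x_t-\xst)\le(1-\mu)^{2t}D
\qquad\text{and}\qquad
a_{t+1}\le J(x_t)\le\lambda(1-\mu)^{2t}D .
\]
\end{theorem}

Since $(1-\mu)^2=(1-\mu^2)q$, this gives \eqref{R4} for all $t$. It gives \eqref{R5} as soon as $t\ge2$ and $(1-\mu^2)^{t-1}\le q^2$, and hence for all large $t$.

\subsection{Sharpness and Counterexamples}

The following examples satisfy all the standing assumptions of \citet{ck}, with $f$ strictly convex. They play no part in the proofs of the rates.

\begin{proposition}\label{prop:examples}
Let $d=1$ and $x_0=\frac12$.
\begin{enumerate}[(i)]
\item Let $\phi(v)=\frac12v^2$ and $f=\frac{\lambda^2}{1-\lambda}\phi$, where $0<\lambda<1$. Then $J=\lambda\phi$ and $J(x_t)=\lambda(1-\lambda)^{2t}D$. Thus the bound on $J(x_t)$ in Theorem~\ref{thm:linear} is attained, and \eqref{R2} fails for $\lambda=\frac1{10}$ and $t=2$.
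\item Let $\phi(v)=\frac23|v|^{3/2}$ and $f(z)=\frac13z^{12}$. Then $J$ is $177$-relatively-smooth, but $J(x_t)$ is not $O(1/t)$ and $a_t$ is not $O(1/t^2)$.
\item Let $\phi(v)=\frac23|v|^{3/2}$ and $f=\phi/16$. Then $J=\mu\phi$ for some $\mu>0$, but neither $J(x_t)$ nor $a_t$ is $O(q^t)$.
\end{enumerate}
\end{proposition}

\section{Discussion}

The proof explains where the $t^{-2}$ rate comes from. Jumping shows that the values $J(x_t)$ are summable. Each of them dominates a tail of $\sum a_t$, so $\sum t\,a_t$ converges. Waiting and skipping show that $a_t$ is non-increasing, and the rate follows. Smoothness of $f$ is never used. There is no conflict with lower bounds for first-order methods, since a regret-optimal algorithm may depend on the whole of $f$.

We have treated the rate hierarchy and the results on which it rests. The statements of \citet{ck} on $\alpha$-stable algorithms, finite horizons and non-convex dynamics are not needed for it, and we make no claim about them.

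\newpage
\appendix

\section{Proofs for Section~\ref{sec:existence}}

In all proofs we translate and shift $f$ so that $\xst=0$ and $\fst=0$. This leaves the steps unchanged. For quadratic $\phi$ it also preserves relative smoothness and relative convexity, since a translate of $\phi$ differs from $\phi$ by an affine function.

\subsection{Proof of Lemma~\ref{lem:existence}}
\begin{proof}
By \eqref{eq:J}, there is a minimizing sequence of algorithms from $z$ with bounded regret. Their steps lie in a sublevel set of $\phi$, which is bounded, so for each $t$ their $t$-th iterates are bounded. A diagonal subsequence converges at every $t$. By lower semi-continuity and Fatou's lemma, the limit has regret at most $J(z)$.

Two distinct minimizers from $z$ differ in some step. If $f$ is convex and $\phi$ is strictly convex, their midpoint would have strictly smaller regret, so the minimizer is unique.

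Finally, $\mcR(\xb)$ is finite, and equals its first $t$ terms plus $\mcR(\xb_{\to t})$. Replacing $\xb_{\to t}$ by a better algorithm from $x_t$ would lower it. Hence $J(x_t)=\mcR(\xb_{\to t})$, which is \eqref{eq:tail}. These are tails of a non-negative series, so they are non-increasing.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:nonconvex}}
\begin{proof}
We have $\sum_{t\ge1}a_t=S_1<\infty$, so $a_t\to0$. If $(a_t)$ is monotone, it is therefore non-increasing, and $\frac t2a_t\le\sum_{t/2\le u\le t}a_u\to0$.
\end{proof}

\section{Proofs for Section~\ref{sec:dynamics}}

\subsection{Proof of Lemma~\ref{lem:comparison}}
\begin{proof}
We may assume that $S(\yb)<\infty$. For $0<\epsilon<1$, insert the sequence $(1-\epsilon)\xb_{\to t+1}+\epsilon\yb$ into \eqref{eq:J} at $z=x_t$. By \eqref{eq:tail} and the convexity of $S$,
\[
\phi(v_t)+S_{t+1}\le\phi\bigl(v_t+\epsilon(y_0-x_{t+1})\bigr)+(1-\epsilon)S_{t+1}+\epsilon S(\yb).
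\]
Subtract $\phi(v_t)+(1-\epsilon)S_{t+1}$, divide by $\epsilon$, and let $\epsilon\downarrow0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dynamics}}
\begin{proof}
(i) \emph{Wait.} For $\yb=\xb_{\to t}$ we have $S(\yb)=S_{t+1}+a_t$, so \eqref{eq:comparison} reads
\[
f(x_t)\ge\ip{p_t}{v_t}-\phi(v_t)=\phi^*(p_t).
\]
\emph{Skip.} For $\yb=\xb_{\to t+2}$ we have $S(\yb)=S_{t+1}-a_{t+1}$, so \eqref{eq:comparison} reads
\[
f(x_{t+1})\le\ip{p_t}{v_{t+1}}-\phi(v_{t+1})\le\phi^*(p_t).
\]

(ii) We claim that for every $z\in\X$,
\[
-\ip{p_t}{z-x_t}\;\le\;J(z)-J(x_t)\;\le\;\phi(x_{t+1}-z)-\phi(v_t).
\]
For the lower bound, add the tangent inequality $\phi(v_t)\le\phi(y_0-z)-\ip{p_t}{y_0-z-v_t}$ to \eqref{eq:comparison}, and take the infimum over $\yb$. For the upper bound, take $\yb=\xb_{\to t+1}$ in \eqref{eq:J}. Both bounds vanish at $z=x_t$ and have gradient $-p_t$ there, so $\nabla J(x_t)=-p_t$. Since $x_0$ is arbitrary, $J$ is differentiable everywhere.

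(iii) Differentiating the regret in the single variable $x_u$, for $u\ge1$, gives $\nabla f(x_u)=p_u-p_{u-1}$. The steps $v_u$ are bounded, $\phi(v_u)\to0$, and $0$ is the only zero of $\phi$. Hence $v_u\to0$. The gradient of a differentiable convex function is continuous, so $p_u\to\nabla\phi(0)=0$. Now sum over $u>t$.
\end{proof}

\section{Proofs for Section~\ref{sec:convex}}

When $\phi$ is quadratic, we have
\begin{equation}\label{eq:quad}
\phi(z\pm v_t)=\phi(z)\pm\ip{p_t}{z}+\phi(v_t),\qquad
\ip{\nabla\phi(z)}{z}=2\phi(z),\qquad
\phi^*(p_t)=\phi(v_t),
\end{equation}
and \eqref{eq:J} gives $0\le J\le\phi$. In this case, for any constant $c$,
\begin{equation}\label{eq:positive}
g\text{ convex},\quad g(0)=0,\quad g\ge-c\phi\qquad\Longrightarrow\qquad g\ge0,
\end{equation}
because $g(z)\ge g(\epsilon z)/\epsilon\ge-c\epsilon\phi(z)$ for all $0<\epsilon<1$.

\subsection{Proof of Lemma~\ref{lem:constants}}
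\begin{proof}
Part (i) follows from $J\le\phi$ and from \eqref{eq:positive} with $g=\lambda\phi-J$.

Let $\psi=\Psi(m)$, so that $\psi^2=m(1-\psi)$. Expanding both sides shows that
\[
m\phi(w)+\phi(w-z)=\psi\phi(z)-\psi\phi(w)+\frac{\phi(w-(1-\psi)z)}{1-\psi}.
\]
Take $(z,w)=(y_{u-1},y_u)$ and sum over $u\ge1$. Whenever $y_u\to0$, we obtain
\begin{equation}\label{eq:square}
\mcR(\yb)-\psi\phi(y_0)=\sum_{u\ge1}\Bigl[(f-m\phi)(y_u)+\frac{\phi(y_u-(1-\psi)y_{u-1})}{1-\psi}\Bigr].
\end{equation}

In (ii), the convex function $m\phi-f$ and its gradient vanish at $0$, so $f\le m\phi$. For $y_u=(1-\psi)^uz$ the right side of \eqref{eq:square} is then non-positive, and $J(z)\le\psi\phi(z)$.

In (iii), \eqref{eq:positive} gives $f\ge m\phi$, so every algorithm of finite regret tends to $0$. By \eqref{eq:square}, $\mcR(\yb)-\psi\phi(y_0)$ is convex on the convex set of such algorithms. Its infimum over $y_1,y_2,\dots$ is $(J-\psi\phi)(y_0)$, which is therefore convex.
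\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}
\begin{proof}
By Theorem~\ref{thm:dynamics}, we have $\phit^*(\nabla J(x_t))=\phi^*(p_t)\le f(x_t)$ and $t\,f(x_t)\le\sum_{u=1}^tf(x_u)\le J(x_0)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:quadratic}}
\begin{proof}
\emph{Jump.} For $\yb\equiv0$, inequality \eqref{eq:comparison} reads $S_{t+1}\le-\ip{p_t}{x_{t+1}}$. By \eqref{eq:tail} and \eqref{eq:quad},
\begin{equation}\label{eq:jump}
J(x_t)\le\phi(v_t)-\ip{p_t}{x_{t+1}}=\phi(x_t)-\phi(x_{t+1}).
\end{equation}
Summing gives $\sum_{u<t}J(x_u)+\phi(x_t)\le D$. The left side is at least $(t+1/\lambda)J(x_t)$, by the monotonicity of $J(x_u)$ and \eqref{eq:growth}. This is the first bound. We also obtain
\[
\sum_{u\ge1}u\,a_u=\sum_{u\ge0}S_{u+1}\le\sum_{u\ge0}J(x_u)\le D .
\]
By \eqref{eq:quad} and \eqref{eq:interlace}, $a_t=f(x_t)+\phi^*(p_t)$ is non-increasing. Hence $\frac12t(t+1)a_t\le D$. Since the series above converge,
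\[
\frac{t^2}4\,a_t\le\sum_{t/2\le u\le t}u\,a_u\to0
\qquad\text{and}\qquad
\frac t2\,J(x_t)\le\sum_{t/2\le u\le t}J(x_u)\to0. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}}
\begin{proof}
By \eqref{eq:positive} we have $\mu\phi\le J\le\phi$, so $\mu\le1$. The tangent to the convex function $J-\mu\phi$ at $x_t$ is non-positive at the origin. As $\nabla J(x_t)=-p_t$, this says that $J(x_t)+\ip{p_t}{x_t}+\mu\phi(x_t)\le0$. By \eqref{eq:tail} and \eqref{eq:quad}, it can be rewritten as
\begin{equation}\label{eq:contract}
S_{t+1}+\phi(x_{t+1})\le(1-\mu)\phi(x_t).
\end{equation}
If $\mu=1$, then $\phi(x_{t+1})=0$. Otherwise put $z=x_{t+1}/(1-\mu)$ and take $\yb=\xb_{\to t+1}$ in \eqref{eq:J}. This gives
\[
\mu\phi(z)\le J(z)\le\mu^2\phi(z)+S_{t+1},
\qquad\text{so that}\qquad
S_{t+1}\ge\frac{\mu}{1-\mu}\,\phi(x_{t+1}).
\]
In both cases \eqref{eq:contract} yields $\phi(x_{t+1})\le(1-\mu)^2\phi(x_t)$. Iterate this, and use $a_{t+1}\le S_{t+1}\le J(x_t)\le\lambda\phi(x_t)$.
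\end{proof}

\subsection{Proof of Proposition~\ref{prop:examples}}
\begin{proof}
(i) Since $\Psi(\lambda^2/(1-\lambda))=\lambda$, Lemma~\ref{lem:constants} and \eqref{eq:positive} give $J=\lambda\phi$. Theorem~\ref{thm:dynamics}(ii) then gives $x_t=(1-\lambda)^tx_0$. Finally, $(9/10)^4>1/2$.

(ii) Here $\phi^*(p_t)=\frac13|v_t|^{3/2}$, so \eqref{eq:interlace} gives $|x_t|\le\frac12$ and $|v_t|\le|x_t|^8$. Thus $|x_{t+1}|\ge(1-|x_t|^7)|x_t|$. If $f(x_t)=O(t^{-2})$, then $|x_t|^7=O(t^{-7/6})$ is summable, and $|x_t|$ stays bounded away from $0$. This contradicts $f(x_t)\to0$. So neither $f(x_t)$ nor $a_t$ is $O(t^{-2})$. Since $f(x_t)$ is non-increasing and $t\,f(x_{2t})\le J(x_t)$, it follows that $J(x_t)$ is not $O(1/t)$.

To check relative smoothness, fix $z\ne0$. Let $F$ and $\Phi$ be the sums of the $f$-terms and of the $\phi$-terms in the optimal regret from $z$, so that $F+\Phi=J(z)\le\phi(z)$. Scaling the optimal algorithm by $w/z>0$ gives
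\[
J(w)\le h(w):=F\,(w/z)^{12}+\Phi\,(w/z)^{3/2},
\]
with equality at $w=z$. Moreover, $z^2h''(z)\le132\,\phi(z)=176\,z^2\phi''(z)$. Hence $g=177\phi-J$ is touched from below at $z$ by a function with positive second derivative there. Consequently, $g$ minus an affine function has no local maximum at any $z\neq0$. So $g$ lies below its chords, and is convex, on each closed half-line. It is differentiable at $0$, and therefore convex on $\R$.

(iii) Multiplying an algorithm by $s\in\R$ multiplies its regret by $|s|^{3/2}$, so $J=\mu\phi$ for some $\mu\geq0$. Zero regret forces $x_0=x_1=0$, so $\mu>0$ by Lemma~\ref{lem:existence}. Theorem~\ref{thm:dynamics}(ii) gives $v_t=-\mu^2x_t$. The inequality $\phi^*(p_0)\le f(x_0)$ becomes $\mu^3/2\le1/16$, so $\mu\le\frac12$. Both $J(x_t)$ and $a_t$ are thus positive multiples of $(1-\mu^2)^{3t/2}$, and
\[
(1-\mu^2)^{3/2}\ge1-\tfrac32\mu^2>1-\mu>q. \qedhere
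\]
\end{proof}

\end{document}
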